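# A Sharp Risk Threshold for Sequential Convex Approximations of Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential convex approximation method solves a chance constrained program with risk level α by optimizing over a succession of convex sets. We ask how many iterations are needed to reach a Karush-Kuhn-Tucker (KKT) point, in the worst case over the problems that satisfy the assumptions of Hong, Yang and Zhang (2011). The sets may be chosen with full knowledge of the problem, provided that each contains the current iterate and consists of points with violation probability at most β. We show that the answer changes abruptly at $\beta^*=2\alpha-\alpha^2$. For fixed $\alpha<\beta<\beta^*$, it is exponential in the number of variables, even with a linear objective, a single linear chance constraint and a unique KKT point. At $\beta=\beta^*$, it still tends to infinity with the dimension. For $\beta>\beta^*$, its supremum over all dimensions is finite, and has exact order $1/(\beta-\beta^*)$ as β decreases to $\beta^*$. The upper bounds count the iterations of an ideal method and are not running-time guarantees.

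## 1 Introduction

We study the joint chance constrained program (JCCP)

$$\text{(P)}\qquad \begin{array}{ll}\text{minimize}& h(x)\\ \text{subject to}& p(x):=\Pr\{c(x,\xi)>0\}\le\alpha,\\ & x\in X,\end{array}$$

where $c=\max\{c_1,\ldots,c_m\}$, the functions $h$ and $c_i$ are convex in $x$, the set $X\subset\Re^d$ is compact and convex, and $0<\alpha<1$. We call $p(x)$ the risk of $x$.

The feasible set of Problem (P) is generally nonconvex. Hong, Yang and Zhang (2011) proposed to minimize $h$ over a convex subset that contains the current solution, and to repeat. They built the subsets from a difference-of-convex (DC) approximation of $p$, and proved convergence to KKT points as the approximation is refined. They also noted that the need to solve many convex problems makes the method slow, and raised its acceleration as a research question.

There are two natural ways to reduce the number of iterations. One is to choose better convex sets. The other is to be less conservative, and let the sets contain points whose risk is as large as some $\beta>\alpha$. To see what the second could achieve, take $\alpha=0.1$. A scenario that is satisfied at two points is satisfied on the segment between them. Hence the segment from any feasible point to a global minimizer has risk at most 0.2, and with $\beta=0.2$ one well-chosen subproblem is enough. We will show that with $\beta=0.195$ at most 38 well-chosen steps reach a KKT point, in any dimension. With $\beta=0.185$, exponentially many steps may be necessary, however they are chosen.

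Existing complexity results for DC methods concern particular algorithms and approximate stationarity. Yurtsever and Sra (2022) obtained rates for the convex-concave procedure by viewing it as a Frank-Wolfe method. Wang et al. (2023) proved an $O(1/k)$ bound for a proximal DC algorithm on sampled chance constraints. Wang, Jiang and Shen (2026) proved an $O(1/k)$ bound on a criticality gap for Wasserstein chance constraints. Gratton and Toint (2026) gave lower and upper bounds for the unconstrained DC algorithm. These results do not limit what a different choice of convex sets could achieve.

The closest lower bound that applies to a whole class of methods is due to Jarre (2013). He showed that piecewise linear descent paths for Nesterov's Chebyshev-Rosenbrock function need exponentially many segments. This does not settle the question for JCCPs. As the example above shows, convexity of the scenarios limits the height of the barriers that a risk function can have.

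A second related line of work is combinatorial reconfiguration. One set cover can be transformed into another through their union, at twice the size. Karthik and Manurangsi (2023) and Hirahara and Ohsaka (2024) showed that improving on this factor of two is computationally hard. Our threshold has a similar meaning, since passing from α to $2\alpha-\alpha^2$ doubles $-\log(1-\alpha)$. Their results concern the hardness of discrete reachability, whereas ours are unconditional bounds on iteration counts.

In this paper, we let $N(d,\alpha,\beta)$ be the worst-case number of steps that the best choice of convex sets needs to reach a KKT point, under the assumptions of Hong et al. (2011). With $\beta^*=2\alpha-\alpha^2$ and constants that may depend on α, Theorem 3 gives the following picture.

| Permitted risk | Worst-case number of steps |
|---|---|
| $\alpha<\beta<\beta^*$, with β fixed | $e^{\Theta(d)}$ |
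| $\beta=\beta^*$ | tends to infinity with $d$ |
| $\beta>\beta^*$ | bounded in $d$, with supremum $\Theta(1/(\beta-\beta^*))$ as $\beta\searrow\beta^*$ |

The lower bounds hold for problems whose only KKT point is the global minimizer, so they are not caused by spurious local solutions. They also apply to removing more than three quarters of the initial optimality gap. After a rescaling of the scenarios, they hold from the conditional value-at-risk (CVaR) solution that Hong et al. recommend as a starting point. To our knowledge, they are the first iteration lower bounds for chance constraints that hold for every such choice of convex sets.

The results have limitations. They do not cover methods that jump across regions of high risk, as penalty and integer programming methods may do. They do not bound the time to find a point with a small KKT residual. In our smooth examples, no point has risk much below α. Finally, the set $X$ in the main construction is the convex hull of a long curve. We therefore add two explicit examples of polynomial size, each with a weaker conclusion.

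Section 2 defines the class of methods, and Section 3 proves the upper bounds. Section 4 contains the main construction and the threshold theorem. The explicit examples are in Section 5, and open questions are in Section 6. One technical proof is deferred to the appendix.

## 2 A Model of Sequential Convex Approximation

Let $\Omega_\beta=\{x\in X:p(x)\le\beta\}$, and let $A(x)=\{\xi:c(x,\xi)>0\}$. Convexity of $c$ gives

$$p(z)\le\Pr\{A(x)\cup A(y)\}\qquad\text{for all } z\in[x,y].\tag{1}$$

### 2.1 Assumptions

**Assumption 1.** *The set $X$ is compact and convex, and ξ has closed support. The functions $h$ and $c_i(\cdot,\xi)$ are convex and continuously differentiable on a bounded open set $\mathcal O\supset X$.*

**Assumption 2.** *Each $c_i(\cdot,\xi)$ is Lipschitz on $\mathcal O$ with an integrable constant. At each $x\in\mathcal O$, the function $c(\cdot,\xi)$ is differentiable with probability one.*

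**Assumption 3.** *The function $F(t,x)=\Pr\{c(x,\xi)\le t\}$ is continuously differentiable on $(-t_0,t_0)\times\mathcal O$ for some $t_0>0$.*

**Assumption 4.** *If $x\in X$ and $p(x)=\alpha$, then $\nabla p(x)^T(y-x)<0$ for some $y\in X$.*

We call Problem (P) *regular* if these assumptions hold. They are equivalent to Assumptions 1 to 6 of Hong et al. (2011), because our Assumption 4 restates their sixth assumption and implies their fifth.

A point $x\in\Omega_\alpha$ is a KKT point if there is $\lambda\ge0$ with $\lambda[p(x)-\alpha]=0$ and

$$[\nabla h(x)+\lambda\nabla p(x)]^T(y-x)\ge0\qquad\text{for all }y\in X.\tag{2}$$

Every local minimizer of a regular problem is a KKT point.

### 2.2 Runs

**Definition 1.** *A β-run is a sequence $x^0,x^1,\ldots$ such that $[x^k,x^{k+1}]\subset\Omega_\beta$ for every $k$.*

Equivalently, $x^{k+1}$ is chosen from a convex subset of $\Omega_\beta$ that contains $x^k$. The subset need not be tractable, the subproblem need not be solved exactly, and the objective need not decrease.

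For a regular problem and a point $x^0\in\Omega_\alpha$, consider the least $k$ such that some β-run from $x^0$ has a KKT point as $x^k$. This number is infinite if there is no such run. We define $N(d,\alpha,\beta)$ as its supremum over all regular problems with risk level α and at most $d$ variables, and over all $x^0\in\Omega_\alpha$.

The algorithm of Hong et al. (2011) produces α-runs, for any fixed or decreasing approximation parameter. Its Monte Carlo version is also covered when it uses one sample throughout and starts at a feasible point of the sample problem. Indeed, the empirical risk $\hat p$ is then at most α on every segment, so the iterates form an $(\alpha+\delta)$-run whenever $\sup_X|\hat p-p|\le\delta$. For a single linear constraint, this event has probability tending to one as the sample grows (Vapnik and Chervonenkis 1971).

### 2.3 Linear Constraints and Initial Solutions

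We call the chance constraint *simple* if $m=1$ and $c(x,\xi)=a^Tx+b-\zeta$, where $\xi=(a,b,\zeta)$ has the following properties:

- The pair $(a,b)$ is bounded.
- The variable ζ is bounded below and independent of $(a,b)$.
- The variable ζ has a density that is continuous on an open set $U$, and $U$ contains the closure of the set of possible values of $a^Tx+b$ for $x\in X$.

**Lemma 1.** *Let $h$ be linear and let the constraint be simple. Suppose that for every $x\in X$ with $p(x)=\alpha$ there is $y\in X$ such that*

$$h(y)=h(x)\qquad\text{and}\qquad\nabla p(x)^T(y-x)<0.\tag{3}$$

*Then Problem (P) is regular, and every KKT point minimizes $h$ over $X$.*

*Proof.* Assumptions 1 and 2 are immediate. Let $H$ be the distribution function of ζ. Then $F(t,x)=1-\mathrm E\,H(a^Tx+b-t)$. For small $t$ and for $x$ near $X$, the argument of $H$ stays in a compact subset of $U$. Differentiating under the expectation gives Assumption 3. Assumption 4 follows from (3).

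If a KKT point had $\lambda>0$, then $p(x)=\alpha$, and the point $y$ in (3) would violate (2). Hence $\lambda=0$, and (2) says that $x$ minimizes $h$ over $X$. □

The next lemma deals with the starting point. It uses the idea of scaling individual scenarios, which Jiang and Chen (2026) developed for finite distributions. Its proof is in the appendix.

**Lemma 2.** *Suppose that Problem (P) is regular, the constraint is simple, and $p(x^0)<\alpha$. Then $c$ can be multiplied by a positive function of ξ so that the problem remains regular and $\mathrm{CVaR}_{1-\alpha}(c(x^0,\xi))\le0$.*

This multiplication does not change $p$. The feasible set of the CVaR approximation is a convex subset of $\Omega_\alpha$ (Nemirovski and Shapiro 2006), and it now contains $x^0$. Any run from the CVaR solution therefore becomes a run from $x^0$ when one step is added at its beginning. Thus the lower bounds of Theorems 2 and 4 also hold from the CVaR solution of the rescaled problem, with the loss of one step.

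## 3 An Ideal Method

### 3.1 Algorithm Greedy

Let $\beta>\alpha$. For $x\in\Omega_\alpha$, define the compact set $W(x)=\{y\in\Omega_\alpha:[x,y]\subset\Omega_\beta\}$.

**Algorithm Greedy**

**Step 0.** Take $x^0\in\Omega_\alpha$ and let $k=0$.

**Step 1.** If $x^k$ minimizes $h$ over $W(x^k)$, stop.

**Step 2.** Choose a minimizer $x^{k+1}$ of $h$ over $W(x^k)$, increase $k$ by one, and return to Step 1.

Step 2 searches over all admissible segments, and we make no claim that it can be done efficiently.

**Lemma 3.** *For a regular problem, Algorithm Greedy can stop only at a local minimizer. If $j\ge i+2$, then*

$$h(y)>h(x^j)\ \text{ for all }y\in W(x^i),\qquad\text{and}\qquad\Pr\{A(x^i)\cup A(x^j)\}>\beta.\tag{4}$$

*Proof.* Since $p$ is continuous and $\beta>\alpha$, the set $W(x)$ contains every feasible point near $x$. This gives the first claim. The objective decreases strictly at each step, so $\min_{W(x^i)}h=h(x^{i+1})>h(x^j)$. In particular $x^j\notin W(x^i)$, and (1) gives the last inequality. □

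### 3.2 Number of Iterations

Part (a) below uses the second moment argument behind the bound of Plotkin (1960) for codes. Part (b) combines the exchangeability argument of Calafiore and Campi (2005) with the sampling technique of Clarkson and Shor (1989), which Clarkson (1993) used to count local minima of arrangements.

**Theorem 1.** *Let Problem (P) be regular, and suppose that Algorithm Greedy performs $K$ steps.*

*(a) If $\beta^*<\beta<1$, then $K\le2(\beta-\alpha)/(\beta-\beta^*)$.*

*(b) If $\beta=\alpha+\delta$ with $0<\delta\le\alpha$, then $K\le6(52\alpha/\delta)^d$.*

*Proof.* Throughout, $i$ and $j$ range over the even indices in $\{0,\ldots,K\}$. Let $M$ be their number, so that $K\le2M$, and write $A_i=A(x^i)$.

(a) Let $Z$ be the number of indices $i$ with $\xi\notin A_i$. Then $\mathrm EZ\ge M(1-\alpha)$, and

$$M(1-\alpha)[M(1-\alpha)-1]\le\mathrm E[Z(Z-1)]\le M(M-1)(1-\beta).$$

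The left inequality follows from Jensen's inequality if $M(1-\alpha)\ge1$, and is trivial otherwise. The right inequality follows from (4). Since $(1-\alpha)^2=1-\beta^*$, rearranging gives $M(\beta-\beta^*)\le\beta-\alpha$.

(b) Draw $n=\lfloor6d/\delta\rfloor$ independent scenarios, and let $C_\ell=\{x\in X:c(x,\xi_\ell)\le0\}$. For an index set $S$ such that $X\cap\bigcap_{\ell\in S}C_\ell$ is nonempty, let $z(S)$ be the point of this intersection that minimizes $(h(x),x_1,\ldots,x_d)$ lexicographically.

The points of $X$ that precede $z(S)$ in this order form a convex set, which is disjoint from $\bigcap_{\ell\in S}C_\ell$. By Helly's theorem, there is $B\subset S$ with $|B|\le d$ and $z(B)=z(S)$. We call $B$ a basis of $S$. An index whose removal changes $z(S)$ belongs to every basis, so there are at most $d$ such indices.

Let $S_i=\{\ell:x^i\in C_\ell\}$ and $z_i=z(S_i)$. Then $h(z_i)\le h(x^i)$. If an additional scenario lies in $A(z_i)\setminus A_i$, then it joins $S_i$ and changes $z_i$. By exchangeability of the $n+1$ scenarios,

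$$\mathrm E\big[\Pr\{A(z_i)\setminus A_i\}\big]\le\frac d{n+1}\le\frac\delta6.$$

Call $i$ good if $\Pr\{A(z_i)\setminus A_i\}\le\delta/2$ and $n-|S_i|\le q:=3\alpha n$. By Markov's inequality, each condition fails with probability at most $1/3$. We may therefore fix a sample with at least $M/3$ good indices.

The points $z_i$ with good indices are distinct. To see this, suppose that $z_i=z_j=z$ for good $i<j$. By (4), $\Pr\{A_i\cap A_j\}<2\alpha-\beta=\alpha-\delta$. Hence

$$p(z)\le\Pr\{A_i\cap A_j\}+\delta<\alpha,\qquad\Pr\{A_i\cup A(z)\}\le\alpha+\delta/2\le\beta.$$

Thus $z\in W(x^i)$ and $h(z)\le h(x^j)$, which contradicts (4).

Now form a random set $R$ by keeping each of the $n$ indices independently with probability $\theta=d/(d+q)$. For a good $i$, let $B_i$ be a basis of $S_i$. The event $B_i\subset R\subset S_i$ has probability at least $\theta^d(1-\theta)^q\ge(\theta/e)^d$. On this event $z(R)=z_i$, so these events are disjoint. Consequently,

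$$M/3\le(e/\theta)^d\le[e(1+18\alpha/\delta)]^d\le(52\alpha/\delta)^d.\qquad\square$$

## 4 The Threshold

Two independent events of probability α have a union of probability $\beta^*$. We will construct a long feasible curve whose distant points have almost independent violation events, or even slightly negatively correlated ones. The constraint is designed so that a mixture of two points is violated on nearly the whole union of their events. A run must then follow the curve closely.

Fix $0<\eta<\alpha<1$, and let

$$\kappa=\frac{\sin^2(\pi\alpha)}{2\pi^2}.$$

On the circle $\mathbb T=\Re/\mathbb Z$, let $I$ and $I'$ be the arcs centered at zero with lengths α and $\alpha-\eta$.

### 4.1 Rotating Arcs with Small Overlap

Let $\Lambda(v)$ be the length of $I\cap(I+v)$. This function is 1-Lipschitz, and its Fourier series is

$$\Lambda(v)=\alpha^2+2\sum_{n\ge1}\left(\frac{\sin\pi n\alpha}{\pi n}\right)^2\cos2\pi nv.\tag{5}$$

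We rotate $r$ copies of $I$ at different speeds. Curves of this kind are used as codes for continuous sources (Vaishampayan and Costa 2003), and the following lemma is a random coding argument. The distribution of the speeds is chosen to push the mean overlap below $\alpha^2$.

**Lemma 4.** *Let $T\ge1$ and $r\ge2$ be integers such that*

$$2Tr\le\eta\,e^{2r\eta^2}.\tag{6}$$

*Then there are real numbers $\omega_1,\ldots,\omega_r$, with $\omega_1/\omega_2$ irrational, such that*

$$\frac1r\sum_{j=1}^r\Lambda(\omega_ju)\le\alpha^2-\frac\kappa T+2\eta\qquad\text{for all }u\in[1,T].\tag{7}$$

*Proof.* Let $S=2T$ and

$$\nu(\omega)=\frac S{S-1}\left[\left(\frac{\sin\pi\omega}{\pi\omega}\right)^2-\left(\frac{\sin\pi S\omega}{\pi S\omega}\right)^2\right].$$

Since $S$ is an integer, $|\sin Sv|\le S|\sin v|$, and so $\nu\ge0$. The Fourier transform of the Fejér kernel gives

$$\psi(u):=\int\nu(\omega)\cos(2\pi\omega u)\,d\omega=\frac S{S-1}\left[(1-|u|)^+-\frac1S\Big(1-\frac{|u|}S\Big)^+\right].$$

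Thus $\psi(0)=1$, and ν is a probability density. Moreover, $\psi\le0$ on $[1,\infty)$ and $\psi\le-1/(4T)$ on $[1,T]$. If ω has density ν, then (5) yields

$$\mathrm E\,\Lambda(\omega u)\le\alpha^2-\kappa/T\qquad\text{for }u\in[1,T].$$

Draw $\omega_1,\ldots,\omega_r$ independently from ν. Since $\nu(\omega)\le2/(\pi\omega)^2$, the probability that some $|\omega_j|$ exceeds $r$ is at most $4/\pi^2<1/2$.

The interval $[1,T]$ contains at most $Tr/\eta$ grid points $1+i\eta/r$, $i=0,1,\ldots$. By Hoeffding's inequality and (6), the probability that the left side of (7) exceeds its mean by more than η at some grid point is at most $1/2$.

With positive probability, neither event occurs and $\omega_1/\omega_2$ is irrational. The left side of (7) is then $r$-Lipschitz in $u$. Passing from the grid to all of $[1,T]$ adds at most η. □

### 4.2 A Problem with a Unique KKT Point

We first choose a real trigonometric polynomial φ on $\mathbb T$, with nonzero first Fourier coefficient, such that

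$$\varphi>0\ \text{on }\mathbb T,\qquad\varphi\ge4\log(1/\eta)\ \text{on }I',\qquad\int_{\mathbb T}(1-e^{-\varphi})=\alpha.\tag{8}$$

To obtain it, take a positive continuous function that exceeds $4\log(1/\eta)$ on $I'$ and is very small outside a slightly larger arc, so that the integral in (8) is less than α. These strict inequalities survive uniform approximation by a trigonometric polynomial. They also survive adding a small multiple of $\cos2\pi\theta$, which makes the first coefficient nonzero. Finally, add the positive constant that raises the integral to α.

Let $V$ be the space of real trigonometric polynomials of degree at most that of φ. Its dimension $D$ depends only on α and η.

Take $T$, $r$ and $\omega_1,\ldots,\omega_r$ as in Lemma 4. The decision vector is $x=(f,s)$, where $f=(f_1,\ldots,f_r)\in V^r$ and $s\in\Re$. Define

$$\gamma(t)=\big(\varphi(\cdot-\omega_1t),\ldots,\varphi(\cdot-\omega_rt)\big),\qquad X=\operatorname{conv}\{(\gamma(t),t):0\le t\le T\}.$$

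Let $J$ be uniform on $\{1,\ldots,r\}$, let Θ be uniform on $\mathbb T$, and let ζ be exponential with mean one, all independent. For $0<\tau<\min\varphi$, consider

$$\text{(H)}\qquad\begin{array}{ll}\text{minimize}&-s\\ \text{subject to}&\Pr\{f_J(\Theta)-\tau-\zeta>0\}\le\alpha,\\&(f,s)\in X.\end{array}$$

The random constraint is affine in the coefficients of $f$. It is simple, with $U=(0,\infty)$, because $\min\varphi\le f_j\le\max\varphi$ on $X$. Writing $G(f)=\mathrm E\,e^{-f_J(\Theta)}$, we have

$$p(f,s)=1-e^\tau G(f),\qquad G(\gamma(t))=1-\alpha.\tag{9}$$

Hence the whole curve $(\gamma(t),t)$ is strictly feasible. It leads from $x^0=(\gamma(0),0)$ to $x^*=(\gamma(T),T)$, which is the unique minimizer of the objective over $X$.

Every $(f,s)\in X$ equals $\int(\gamma(t),t)\,d\mu(t)$ for some finitely supported probability measure μ on $[0,T]$. We say that μ represents the point.

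**Lemma 5.** *For all sufficiently small $\tau>0$, Problem (H) is regular and $x^*$ is its only KKT point.*

*Proof.* We use the norm $\|f\|^2=\mathrm E\,f_J(\Theta)^2$. The positive constants $b_1,b_2,b_3$ below do not depend on τ.

If $\gamma(t)=\gamma(t')$, comparison of first Fourier coefficients shows that $\omega_1(t-t')$ and $\omega_2(t-t')$ are integers. Since $\omega_1/\omega_2$ is irrational, $t=t'$. Also, $\gamma'$ never vanishes. By compactness,

$$\|\gamma(t)-\gamma(t')\|^2\ge b_1(t-t')^2\qquad\text{for all }t,t'\in[0,T].$$

On the projection of $X$ to $V^r$, the eigenvalues of the Hessian of $G$ lie between $b_2=e^{-\max\varphi}$ and 1.

Let $x=(f,s)\in X$ satisfy $p(x)=\alpha$, and let μ represent $x$. Then μ has mean $s$. Denote its variance by $v$. By (9),

$$\Delta:=1-\alpha-G(f)=(1-\alpha)(1-e^{-\tau})>0.$$

Strong convexity of $G$ gives

$$\Delta=\int G(\gamma(t))\,d\mu-G(f)\ge\frac{b_2}2\int\|\gamma(t)-f\|^2d\mu=\frac{b_2}4\iint\|\gamma(t)-\gamma(t')\|^2\,d\mu\,d\mu\ge\frac{b_1b_2}2\,v.$$

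In the Taylor expansion of γ at $s$, the linear term has mean zero under μ. Therefore

$$\|f-\gamma(s)\|\le\tfrac12\,v\max_t\|\gamma''(t)\|\le b_3\Delta.$$

The upper bound on the Hessian now yields

$$\langle\nabla G(f),\gamma(s)-f\rangle\ge G(\gamma(s))-G(f)-\tfrac12\|\gamma(s)-f\|^2\ge\Delta-\tfrac12b_3^2\Delta^2.$$

The right side does not depend on $x$, and is positive for small τ. By (9), the point $y=(\gamma(s),s)$ satisfies (3). Lemma 1 completes the proof. □

A run may leave the curve and use arbitrary mixtures of its points. We measure its progress by a median of a representing measure, that is, a number $t\in[0,T]$ with $\mu([0,t])\ge1/2$ and $\mu([t,T])\ge1/2$.

**Lemma 6.** *Suppose that $e^\tau-1\le\eta$. Let μ and $\mu'$ represent $x$ and $x'$, and let them have medians $t_1$ and $t_2\ge t_1+1$. Then*

$$p\left(\frac{x+x'}2\right)\ge\beta^*+\frac\kappa T-6\eta.$$

*Proof.* Let $\mu_1$ be μ conditioned on $[0,t_1]$, and let $\mu_2$ be $\mu'$ conditioned on $[t_2,T]$. The midpoint $(f,s)$ is represented by $(\mu+\mu')/2$, which dominates $(\mu_1+\mu_2)/4$. For $i=1,2$ and $\theta\in\mathbb T$, put

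$$g_{ij}(\theta)=\mu_i\{t:\theta-\omega_jt\in I'\},\qquad z_j=g_{1j}+g_{2j}-g_{1j}g_{2j}\in[0,1].$$

By (8), $f_j\ge\log(1/\eta)(g_{1j}+g_{2j})\ge\log(1/\eta)z_j$. Concavity of $z\mapsto1-\eta^z$ then gives

$$1-e^{-f_j}\ge1-\eta^{z_j}\ge(1-\eta)z_j\ge z_j-\eta.\tag{10}$$

By Fubini's theorem and the inclusion $I'\subset I$,

$$\int_{\mathbb T}g_{ij}=\alpha-\eta,\qquad\int_{\mathbb T}g_{1j}g_{2j}\le\iint\Lambda\big(\omega_j(t'-t)\big)\,d\mu_1(t)\,d\mu_2(t').$$

In the last integral, $1\le t'-t\le T$. Integrating (10), averaging over $j$ and applying (7), we obtain

$$1-G(f)\ge2(\alpha-\eta)-\Big(\alpha^2-\frac\kappa T+2\eta\Big)-\eta=\beta^*+\frac\kappa T-5\eta.$$

Finally, $G(f)\le1$, so (9) gives $p(f,s)\ge1-G(f)-\eta$. □

**Theorem 2.** *Let $0<\eta<\alpha<1$, and let the integers $T\ge1$ and $r\ge2$ satisfy (6). For sufficiently small τ, Problem (H) is a regular problem with $rD+1$ variables, a linear objective $h$, a single linear chance constraint and a unique KKT point $x^*$. If $\alpha\le\beta<\beta^*+\kappa/T-6\eta$, then every β-run from $x^0$ satisfies*

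$$h(x^k)-h(x^*)\ge\frac12\Big(1-\frac kT\Big)\big[h(x^0)-h(x^*)\big].$$

*In particular, at least $T$ steps are needed to reach $x^*$.*

*Proof.* The first statement is Lemma 5. For each iterate $x^k=(f^k,s^k)$, fix a representing measure and a median $t_k$. Then $t_0=0$. The midpoint of every step lies in $\Omega_\beta$, so Lemma 6 gives $t_{k+1}<t_k+1$. Hence $t_k\le k$.

At least half of the mass of the $k$th measure lies in $[0,t_k]$, so $s^k\le(k+T)/2$. Thus $h(x^k)-h(x^*)=T-s^k\ge(T-k)/2$, while $h(x^0)-h(x^*)=T$. □

### 4.3 The Three Regimes

We can now match the upper bounds of Section 3.

**Theorem 3.** *Let $0<\alpha<1$, $\beta^*=2\alpha-\alpha^2$ and $\kappa=\sin^2(\pi\alpha)/(2\pi^2)$.*

*(a) If $\alpha<\beta<\beta^*$, there is $a=a(\alpha,\beta)>0$ such that, for all sufficiently large $d$,*

$$e^{ad}\le N(d,\alpha,\beta)\le6\left(\frac{52\alpha}{\beta-\alpha}\right)^d.$$

*(b) $N(d,\alpha,\beta^*)\to\infty$ as $d\to\infty$.*

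*(c) If $\beta^*<\beta<1$, then*

$$\frac\kappa{\beta-\beta^*}-1\le\sup_dN(d,\alpha,\beta)\le\frac{2(\beta-\alpha)}{\beta-\beta^*}.$$

*All the lower bounds hold for problems with a linear objective, a single linear chance constraint and a unique KKT point.*

*Proof.* The upper bounds follow from Lemma 3 and Theorem 1.

For (a), take $\eta=(\beta^*-\beta)/6$, $r=\lfloor(d-1)/D\rfloor$ and $T=\lfloor e^{r\eta^2}\rfloor$. Condition (6) holds for large $d$, and Theorem 2 gives $N(d,\alpha,\beta)\ge T$. We may take $a=\eta^2/(2D)$.

For (b) and (c), let $T$ be any positive integer with $\kappa/T>\beta-\beta^*$. Choose $\eta\in(0,\alpha)$ with $6\eta<\kappa/T-(\beta-\beta^*)$, and then choose $r$ large enough for (6). Theorem 2 gives $N(d,\alpha,\beta)\ge T$ for all $d\ge rD+1$. In (b), $T$ is arbitrary. In (c), take $T=\lceil\kappa/(\beta-\beta^*)\rceil-1$. If this number is zero, the bound is trivial. □

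The upper bounds allow any number of convex constraints, while the lower bounds use one linear constraint. Joint and single chance constraints therefore have the same threshold.

## 5 Explicit Examples

Both examples in this section have polynomial size. The first is regular and has only globally optimal KKT points, but it requires $\beta-\alpha=O(\alpha/d)$. The second works for every $\beta<\beta^*$, but it has a discrete distribution and may have other local minimizers.

### 5.1 A Problem on a Box

This example adapts the chain of oscillations in Nesterov's function (Jarre 2013). The additional task is to realize the chain as the risk of one linear constraint, with control on the height of its barriers.

**Theorem 4.** *Let $0<\alpha\le1/3$, let $d\ge2$ and $n\ge1$ be integers, and let $\tau=\alpha/(1500nd)$. There is a regular problem with $X=[-1,1]^d$, $h(x)=x_1$ and a simple constraint, whose KKT points are all global minimizers. It has a strictly feasible point from which every $(\alpha+\tau)$-run needs at least $(2n)^{d-1}$ steps to halve the optimality gap.*

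*Consequently, $N(d,\alpha,\alpha)=\infty$, and for $0<\delta\le\alpha$,*

$$\left(\frac\alpha{1500\,d\,\delta}\right)^{d-1}\le N(d,\alpha,\alpha+\delta)\le6\left(\frac{52\alpha}\delta\right)^d.\tag{11}$$

*Proof.* For $i<d$, let $\theta_i=4\pi nx_i$ and $R_i(x)=\sin x_{i+1}-\frac12\cos\theta_i$. Put $R=\sum_{i<d}R_i^2$. Expanding the square gives

$$R_i^2=\tfrac58+\tfrac12\cos(2x_{i+1}+\pi)+\tfrac12\cos\big(x_{i+1}+\theta_i+\tfrac\pi2\big)+\tfrac12\cos\big(x_{i+1}-\theta_i+\tfrac\pi2\big)+\tfrac18\cos2\theta_i.$$

Choose $i$ uniformly. Choose one of the four cosine arguments with probabilities $4/13$, $4/13$, $4/13$ and $1/13$, and multiply it by an independent uniform sign. The result is a random affine function $z(x)$ with $|z|\le8\pi n$ on $X$, and

$$\mathrm E\,z(x)=0,\qquad\mathrm E\cos z(x)=\frac8{13}\left(\frac{R(x)}{d-1}-\frac58\right).$$

Let $L=8\pi n+\pi/2$, and let ζ be independent with density $(1-\sin t)/(2L)$ on $[-L,L]$. On this interval its distribution function is $(t+L+\cos t)/(2L)$. Hence

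$$\Pr\{z(x)>\zeta\}=q_0+\frac{4R(x)}{13L(d-1)},\qquad q_0=\frac12-\frac5{26L}\in(0.49,0.5).$$

With probability $\sigma=(\alpha-\tau)/q_0<1$, let $c=z(x)-\zeta$. Otherwise, let $c=-L-1-\zeta$, which is negative. This constraint is simple, with $U=\Re\setminus\{\pm L\}$. Since $\sigma\ge1.99\alpha$ and $L\le26.8n$,

$$p(x)=\alpha-\tau+wR(x),\qquad w=\frac{4\sigma}{13L(d-1)}\ge\frac\alpha{44nd}.$$

On $\Omega_{\alpha+\tau}$ we have $R\le2\tau/w<1/16$, and therefore

$$|R_i(x)|\le1/4\qquad\text{for all }i<d.\tag{12}$$

Suppose that $p(x)=\alpha$. Then $R(x)>0$. Let $i$ be the last index with $R_i(x)\ne0$. We have $\partial R/\partial x_{i+1}=2R_i\cos x_{i+1}\ne0$. Moreover, (12) gives $|\sin x_{i+1}|\le3/4<\sin1$, so $x_{i+1}$ can be moved in either direction. Thus (3) holds, and Lemma 1 applies.

For every $x_1\in[-1,1]$, the equations $R_i=0$ determine a strictly feasible point. The optimal value is therefore $-1$. Let $x^0$ be the point with $x_1=1$, and consider the polygonal path of a run from $x^0$ that reaches $x_1\le0$.

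Call a portion of the path a crossing of coordinate $i$ if $x_i\le-1/4$ at one end and $x_i\ge1/4$ at the other. When $x_i=j/(4n)$ for an integer $j$, (12) gives $(-1)^jx_{i+1}\ge1/4$. Hence, whenever $x_i$ passes through $2n+1$ consecutive multiples of $1/(4n)$, coordinate $i+1$ makes $2n$ nonoverlapping crossings. This happens while $x_1$ moves from 1 to 0, and it happens within every crossing of coordinate $i$. By induction, coordinate $d$ makes $(2n)^{d-1}$ nonoverlapping crossings.

Truncate $x_d$ to $[-1/4,1/4]$. Its total variation is at least $1/2$ on each crossing and at most $1/2$ on each segment of the path. The run thus has at least $(2n)^{d-1}$ steps.

Since $n$ is arbitrary, $N(d,\alpha,\alpha)=\infty$. For the lower bound in (11), take $n=\lfloor\alpha/(1500d\delta)\rfloor$. If this number is zero, the bound is trivial. The upper bound is Theorem 1(b). □

### 5.2 A Linear Program with Independent Right-Hand Sides

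This example keeps several redundantly encoded copies of a counter and updates one copy at a time. We borrow that device from the reconfiguration literature (Karthik and Manurangsi 2023).

**Theorem 5.** *Fix $\alpha\le\beta<\beta^*$. For every $r\ge2$, there is a linear JCCP with $O(r^3)$ variables and constraints, integer coefficients of $O(r)$ bits, and independent Bernoulli right-hand sides, with the following property. Some feasible point $x^0$ is joined to a global minimizer by a feasible path on which the objective strictly decreases, but each step of a β-run from $x^0$ removes at most a fraction $1/(2^r-1)$ of the initial optimality gap.*

*Proof.* Choose an integer $M\ge2$ with $\beta<1-(1-\alpha)^{(2M-1)/(M+1)}$, and a prime $q\in(Mr,2Mr]$. For $j=1,\ldots,q$, let $a_j\in\{0,\ldots,q-1\}^r$ be the vector $(1,j,\ldots,j^{r-1})$ reduced modulo $q$. Any $r$ of these vectors have a nonzero Vandermonde determinant modulo $q$, so they are linearly independent over $\Re$.

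The variables are $u^i\in[0,1]^r$ and $y_{ij\ell}\ge0$, for $1\le i\le M$, $1\le j\le q$ and $0\le\ell\le rq$. Write $z_i=\sum_{b=1}^r2^{b-1}u^i_b$. The set $X$ is defined by

$$\sum_\ell y_{ij\ell}=1,\qquad\sum_\ell\ell\,y_{ij\ell}=a_j^Tu^i,\qquad z_1\ge z_2\ge\cdots\ge z_M\ge z_1-1.$$

The objective is $-\sum_iz_i$. The random constraints are $y_{ij\ell}\le\xi_{ij\ell}$, where the $\xi_{ij\ell}\in\{0,1\}$ are independent and equal one with probability $(1-\alpha)^{1/((M+1)q)}$. If $\|y\|_0$ denotes the number of nonzero entries of $y$, then

$$p(x)=1-(1-\alpha)^{\|y\|_0/((M+1)q)}.\tag{13}$$

Copy $i$ encodes an integer in $\{0,\ldots,2^r-1\}$ by taking $u^i$ to be its binary expansion and each $y_{ij\cdot}$ to be a unit vector. At $x^0$, all copies encode zero. Increase copies $1,\ldots,M$ by one in turn, interpolating linearly between encodings, and repeat. Along this path $\|y\|_0\le(M+1)q$, so the path is feasible. It ends at the value $-M(2^r-1)$, which is the minimum over $X$.

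Now consider a segment in $X$ along which $\sum_iz_i$ changes by more than $M$. If one $z_i$ were constant, each of the others would stay in an interval of length one, which is impossible. So every $u^i$ changes. For each $i$, at least $q-r+1$ of the functions $a_j^Tu^i$ are then nonconstant on the segment.

At all but finitely many points of the segment, none of these nonconstant functions has an integer value. Each corresponding vector $y_{ij\cdot}$ then has at least two nonzero entries. Hence

$$\|y\|_0\ge M(2q-r)\ge(2M-1)q.$$

By (13), the risk at such a point exceeds β. A step of a β-run therefore improves the objective by at most $M$. □

## 6 Conclusion and Future Research

Under the assumptions of Hong et al. (2011), no choice of convex sets through the current iterate avoids an exponential worst-case number of iterations when the permitted risk is fixed below $2\alpha-\alpha^2$. Above that level, a number of steps independent of the dimension always suffices. A general polynomial bound on the number of steps to a KKT point must therefore use further assumptions, or allow steps that pass through points with nearly twice the prescribed risk when α is small.

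Three questions remain open. The first is the growth rate of $N(d,\alpha,\beta^*)$, for which we have proved only divergence and an exponential upper bound. The second is the exact power of $1/\delta$ in (11), which lies between $d-1$ and $d$. The third is whether a single family can combine the polynomial size of Theorem 5 with the unique KKT point of Theorem 2 for every $\beta<\beta^*$.

## Appendix: Proof of Lemma 2

Let $Z=c(x^0,\xi)$. This variable is bounded above, and $\Pr\{Z=0\}=0$. For each $n\ge1$, choose a smooth function $\rho_n:\Re\to[1/n,n]$ that equals $1/n$ on $(-\infty,-1/n]$ and equals $n$ on $[0,\infty)$. Then

$$[1+Z/\rho_n(Z)]^+\to1_{\{Z>0\}}\qquad\text{with probability one},$$

and the left side is at most $1+Z^+$. By dominated convergence, its expectation tends to $p(x^0)<\alpha$.

Fix $n$ for which this expectation is at most α. Write $\rho=\rho_n$ and $\tilde c(x,\xi)=c(x,\xi)/\rho(Z)$. Taking $t=-1$ in the formula

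$$\mathrm{CVaR}_{1-\alpha}(Y)=\inf_t\{t+\alpha^{-1}\mathrm E[Y-t]^+\}$$

shows that $\mathrm{CVaR}_{1-\alpha}(\tilde c(x^0,\xi))\le0$.

The function $\tilde c$ is affine in $x$, has a bounded gradient, and defines the same risk as $c$. Thus only Assumption 3 needs to be checked. Put $u=a^Tx+b$ and $u_0=a^Tx^0+b$. The inequality $\tilde c(x,\xi)\le t$ is equivalent to

$$\zeta+t\rho(u_0-\zeta)\ge u.$$

For $|t|\sup|\rho'|<1/2$, the left side is a smooth increasing bijection in ζ, with derivative greater than $1/2$. The inequality is therefore equivalent to $\zeta\ge\Psi(t,u,u_0)$, where Ψ is smooth and $|\Psi-u|\le n|t|$. With $H$ the distribution function of ζ,

$$\Pr\{\tilde c(x,\xi)\le t\}=1-\mathrm E\,H\big(\Psi(t,u,u_0)\big).$$

For small $t$ and for $x$ near $X$, the arguments of Ψ lie in a compact set, and its values lie in a compact subset of $U$. Differentiation under the expectation gives Assumption 3. □
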